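# Learning Regular Tree Languages of Bounded Merging Degree from Correction Queries Alone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

C. I. Tîrnăucă and C. Tîrnăucă proved that regular tree languages are learnable from correction and equivalence queries, and that injective languages need only correction queries. We assign to every regular tree language a *merging degree*, which is zero exactly for the injective languages. For every fixed κ, we learn the languages of degree at most κ in polynomial time from correction queries alone. The exponent of our query bound is optimal within a factor of two for alphabets of maximum rank at least two, and asymptotically optimal in κ for strings. With equivalence queries, the same algorithm learns every regular tree language from at most εd counterexamples, where d is the injectivity degree and ε > 0 is any fixed constant.

*Keywords:* regular tree languages, learning from queries, correcting context, merging degree, lower bounds

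## 1. Introduction

Angluin [2] showed that regular languages can be identified in polynomial time from membership queries and equivalence queries (EQs). Her method was carried over to trees by Sakakibara [13] and by Drewes and Högberg [8]. An EQ requires the Teacher to check a whole automaton, so it is natural to ask when EQs can be avoided.

Becerra-Bonache, Dediu and Tîrnăucă [5] replaced membership queries by *correction queries* (CQs), which return the least completion of a string to a member of the language. C. I. Tîrnăucă and C. Tîrnăucă [15] introduced CQs for trees. They learn any regular tree language with $n$ states using at most $n$ EQs. They need no EQs if the language is *injective*, that is, if different states have different corrections.

For strings, two further results are close to ours. Tîrnăucă and Knuutila [14] learn the $k$-reversible languages from CQs alone. Mitrana and Tîrnăucă [10] bound the number of counterexamples by the *injectivity degree* $d$, which counts the repetitions among the corrections of the states.

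EQs can also be replaced by conformance tests. The tests of Vasilevskii [17] and Chow [7] are exponential in the number of undiscovered states. Vaandrager and Melse [16] allow many such states, provided that they lie within a bounded distance of the known ones.

In this paper neither the number of these states nor their distance is bounded. We count repeated corrections only among final states and at the places where two states with the same correction can be merged by a transition. The resulting *merging degree* is at most $d$, and it can be 1 when $d$ is about $n/2$. Let $r$ be the maximum rank of a symbol, let $\kappa\ge0$, and put

$$\tau_0=0,\qquad \tau_{j+1}=r\tau_j+1,\qquad L=\tau_1+\dots+\tau_{\kappa+1}.$$

For a fixed alphabet and fixed $\kappa$, we prove the following.

- Languages of merging degree at most $\kappa$ are learnable in polynomial time from $O(n^{rL+\kappa+1})$ CQs and no EQs (Theorem 9). The EQ-free result of [15] is the case $\kappa=0$. The $k$-reversible languages fall under the case $\kappa=0$ of a relative version (Remark 1).
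- Every regular tree language is learnable in polynomial time from CQs and at most $\lfloor d/L\rfloor$ counterexamples (Theorem 10).
- Over suitable alphabets, the first task requires $\Omega(n^{\lambda})$ CQs, where $\lambda=r+r^2+\dots+r^{\kappa+1}$ for $r\ge2$, and $\lambda=1+\kappa(\kappa+1)/2$ for $r=1$ (Theorem 11).

Several ingredients come from earlier work. The treatment of errors follows [8, 12]. Saving EQs by looking ahead is an idea of Balcázar, Díaz, Gavaldà and Watanabe [4]. The counting in Lemma 7 is inspired by the hitting set of Braverman, Rao, Raz and Yehudayoff [6] for regular branching programs; here it must also handle branching terms, cycles, and merges at unknown places. The lower bound elaborates on Moore's combination locks [11].

Section 2 fixes the notation. Section 3 introduces the merging degree and presents the Learner, its analysis and an example. Section 4 proves the lower bound, and Section 5 lists what remains open.

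## 2. Preliminaries

### 2.1. Trees

Let $\Sigma$ be a ranked alphabet with at least one constant and with maximum rank $r\ge1$, and let $T_\Sigma$ be the set of trees over $\Sigma$. For $X\subseteq T_\Sigma$, we write $X\Sigma$ for the set of trees $f(x_1,\dots,x_m)$ with $m\ge0$ and all $x_i\in X$. If $X$ is subtree-closed, then $X\subseteq X\Sigma$.

A *context* is a tree with exactly one occurrence of an extra constant $\xi$. We write $t\cdot p$ for the result of substituting the tree or context $t$ for $\xi$ in $p$. A *step* is a context in which $\xi$ is a child of the root. Every context is a unique product of steps, whose number is its *depth*. We identify a unary symbol $g$ with the step $g(\xi)$.

### 2.2. Tree Recognizers

A *recognizer* $A=(Q,\Sigma,\delta,F)$ is a finite, complete, deterministic bottom-up tree automaton in which all states are reachable. The state reached on $t$ is $\delta(t)$, and contexts act on states by $\delta(t)\cdot p=\delta(t\cdot p)$.

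Throughout, $T$ is the regular target language. Two trees are *equivalent* if the same contexts take them into $T$. The equivalence classes are the states of the minimal recognizer $A_T$, and $n$ is their number. A tree is *live* if some context takes it into $T$, and *dead* otherwise. We use the same words for states. All subtrees of a live tree are live.

### 2.3. Orders and Queries

As in [15], trees and contexts are well-ordered by a Knuth-Bendix order. We use only the following standard properties [3, 15].

- (O1) The least context is $\xi$.
- (O2) If $p<p'$, then $p_1\cdot p\cdot p_2<p_1\cdot p'\cdot p_2$ for all contexts $p_1,p_2$.
- (O3) Replacing a $\xi$-free subtree of a context by a smaller tree gives a smaller context.

A CQ on $t$ returns $Cor(t)$, the least context $p$ with $t\cdot p\in T$, or the symbol $\theta$ if $t$ is dead. Thus $t\in T$ if and only if $Cor(t)=\xi$. Equivalent trees have equal corrections, so each state of a recognizer for $T$ has a correction. By (O2),

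$$Cor(t)=p\cdot p'\quad\text{implies}\quad Cor(t\cdot p)=p'. \tag{1}$$

An EQ on a recognizer returns "yes" if it accepts $T$, and otherwise a tree on which it is wrong. The *injectivity degree* of $T$ is $d=n-|Cor(T_\Sigma)|$, and $T$ is *injective* if $d=0$.

Even the smallest member of $T$ can have size exponential in $n$. For running times, we therefore assume that trees and contexts are exchanged with equal subterms shared. A correction then has at most $2n$ nodes. Indeed, by (O1) and (O2), the run of $A_T$ along its steps repeats no state, and by (O3), each of its $\xi$-free subtrees is the least tree of its class. Query counts do not depend on this convention.

## 3. Learning Languages of Bounded Merging Degree

### 3.1. The Merging Degree

Let $A$ recognize $T$. For a context $c$ that occurs as a correction, the *fibre* $Q_c$ is the set of states of $A$ with correction $c$.

**Definition 1 (merging degree).** *A fibre $Q_c$ is* merging *if $c=\xi$, or if some step sends two distinct states of $Q_c$ to the same live state. Put*

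$$mg(A)=\sum_{Q_c\text{ merging}}(|Q_c|-1).$$

*The* merging degree *$mg(T)$ is the minimum of $mg(A)$ over all recognizers $A$ for $T$. The class of regular tree languages with $mg(T)\le\kappa$ is denoted by $\mathcal{I}nj_\kappa$.*

**Lemma 1.** *Every fibre of $A$ has at most $mg(A)+1$ states.*

*Proof.* We use induction on the depth of $c$. The claim is clear if $Q_c$ is merging. Otherwise $c=p\cdot c'$ for a step $p$. By (1), $p$ maps $Q_c$ into $Q_{c'}$, and it does so injectively. □

Say that a state $q$ *collides* if there are a state $q'\ne q$ and a step $p$ such that $q\cdot p=q'\cdot p$ is live. The second part of the next proposition gives conditions that do not depend on the order.

**Proposition 2.**

1. *We have $mg(T)\le d$, and $mg(T)=0$ if and only if $T$ is injective.*
2. *If at most $z$ states of $A$ are final or collide, then $mg(A)\le z(z-1)/2$. If no state collides and $F\neq\emptyset$, then $mg(A)=|F|-1$.*

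*Proof.* In $A_T$, the sum of $|Q_c|-1$ over all fibres is $d$, so $mg(T)\le d$. If $mg(A)=0$, then all fibres are singletons by Lemma 1, so trees with equal corrections are equivalent.

For the second part, let $z_c$ be the number of final or colliding states in $Q_c$. Then $|Q_\xi|=z_\xi$, and $|Q_c|\le z_c+|Q_{c'}|$ whenever $c=p\cdot c'$ for a step $p$. Hence every fibre has at most $z$ states. A merging fibre with at least two states has $z_c\ge2$, so there are at most $z/2$ such fibres. If no state collides, the only merging fibre is $F$. □

For instance, the terms over any finite group whose value lies in a given set of $\kappa+1$ elements form a language in $\mathcal{I}nj_\kappa$.

**Example 1.** Let $a,b$ be constants, let $f,g$ be unary, and let $N\ge1$. Consider

$$T=\{a\cdot g^N,\ b\cdot g^N,\ b\cdot g^N\cdot f\}.$$

Its minimal recognizer has a sink and states $a_i,b_i$ for $0\le i\le N$. The symbol $g$ increases the index, and $f$ sends $b_N$ to $a_N$. Both $a_i$ and $b_i$ have correction $g^{N-i}$, so $n=2N+3$ and $d=N+1$. No state collides and two are final, so $mg(T)=1$. As a string language, $T$ is not $k$-reversible for any $k\le N$.

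### 3.2. Observation Tables

An *observation table* consists of a finite, nonempty, subtree-closed set $S$ of trees and a finite set $E_c$ of contexts for each correction $c$, with $E_\theta=\emptyset$. The *row* of an arbitrary tree $t$ is

$$row(t)=\big(c,\ (Cor(t\cdot e))_{e\in E_c}\big),\qquad\text{where } c=Cor(t).$$

We require the members of $S$ to have distinct rows. Let $\nu$ be the number of distinct rows among *all* trees. Equivalent trees have equal rows, so

$$|S|\le\nu\quad\text{and}\quad n-d\le\nu\le n. \tag{2}$$

The table is *closed* if every tree in $S\Sigma$ has the row of some member of $S$. We close a table by repeatedly adding to $S$ a tree of $S\Sigma$ with a new row.

A closed table defines a recognizer $H$ with state set $S$. On the symbol $f$ and the states $s_1,\dots,s_m$, it moves to the member of $S$ that has the row of $f(s_1,\dots,s_m)$. Its final states are the members of $S\cap T$. We write $h(t)$ for the state that $H$ reaches on $t$. By induction, $h(s)=s$ for $s\in S$.

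**Definition 2 (faithful tree, witness).** *A tree $t$ is* faithful *if $row(t)=row(h(t))$. Otherwise it is a* witness.

Two faithful trees have the same row if and only if they have the same $h$-value.

**Lemma 3.** *Every counterexample to $H$ is a witness. If there is no witness, then $H$ is isomorphic to $A_T$.*

*Proof.* A faithful tree $t$ has $Cor(t)=Cor(h(t))$, so $H$ classifies it correctly. A correct $H$ is minimal because $|S|\le n$. □

**Lemma 4.** *From a witness one can compute, in polynomial time, a correction $c\neq\theta$ and a context whose addition to $E_c$ increases the number of rows with first component $c$.*

*Proof.* Take a subtree $w=f(w_1,\dots,w_m)$ that is a witness while all $w_i$ are faithful. Put $s_i=h(w_i)$ and

$$t_i=f(s_1,\dots,s_i,w_{i+1},\dots,w_m).$$

Then $t_0=w$, whereas $t_m$ has the row of $h(w)$. So $row(t_{i-1})\ne row(t_i)$ for some $i$. Hence there is an $e\in\{\xi\}\cup E_{Cor(t_i)}$ with $Cor(t_{i-1}\cdot e)\ne Cor(t_i\cdot e)$.

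The context $f(s_1,\dots,s_{i-1},\xi,w_{i+1},\dots,w_m)\cdot e$ therefore gives different corrections when applied to $w_i$ and to $s_i$. These two trees have the same row, and they are live because dead trees cannot be separated. Take $c=Cor(s_i)$. □

We call this operation a *refinement*. By (2), at most $d$ refinements are possible.

### 3.3. Test Trees

Fix $\kappa$ and a closed table. Let $G$ be the graph whose vertices are the live members of $S$. It has an edge from $s$ to $s'$, labelled $p$, whenever $p$ is a step whose other arguments lie in $S$ and $h(s\cdot p)=s'$.

Let $Z$ be a set of at most $\kappa$ corrections of vertices. It serves as a guess of the merging fibres. Obtain $G_Z$ from $G$ by deleting all edges that leave a vertex whose correction is in $Z$.

For each vertex $s$, fix a breadth-first search tree of $G_Z$ rooted at $s$. If $s'$ is reachable from $s$, let $p_Z(s,s')$ be the product of the labels on the path to $s'$ in this search tree. In particular, $p_Z(s,s)=\xi$.

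The *transports* of a tree $x$ are $x$ itself and all trees $x\cdot p_Z(h(x),s')$ that are defined. There are at most $|S|$ of them.

**Definition 3 (program, test tree).** *For a sequence $P$ of trees, let $Av(P)$ consist of $S$ and all transports of members of $P$. A sequence $(x_1,\dots,x_\ell)$ is a* $Z$-program *if $x_i\in Av(x_1,\dots,x_{i-1})\Sigma$ for every $i$. The set $Test$ consists of all trees that occur in a $Z$-program of length at most $L$, for some $Z$.*

A subtree of a transport of $x$ is a transport of $x$, a subtree of $x$, or a member of $S$. It follows that $Av(P)$ is subtree-closed for every program $P$. Consequently $Test$ is subtree-closed, and it contains $S\Sigma$.

By truncating a program and repeating its last member, we see that every test tree ends a program of length exactly $L$. Each member of such a program is built from at most $Ln$ available trees. Hence

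$$|Test|\le(n+1)^\kappa\big(|\Sigma|(Ln)^r\big)^L. \tag{3}$$

Each test tree has at most $(L+1)n$ distinct subtrees.

The next theorem is what makes EQs unnecessary.

**Theorem 5.** *If $mg(T)\le\kappa$ and all test trees are faithful, then all trees are faithful.*

We prove it through three lemmas. Fix a recognizer $A=(Q,\Sigma,\delta,F)$ for $T$ with $mg(A)\le\kappa$. The *block* of a vertex $s$ is

$$B_s=\{\delta(t)\mid row(t)=row(s)\}.$$

The state $\delta(t)$ determines $row(t)$, so the blocks are pairwise disjoint. Each block lies in a fibre, so $|B_s|\le\kappa+1$ by Lemma 1.

From now on, let $Z$ be the set of those corrections $c$ of vertices for which $Q_c$ is merging and $|Q_c|\ge2$. Then $|Z|\le\kappa$. Call a vertex *critical* if its correction lies in $Z$. We have

$$\sum_{s\text{ critical}}(|B_s|-1)\le\kappa. \tag{4}$$

If $s$ is not critical, no step sends two distinct states of $B_s$ to the same live state.

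Given a $Z$-program $P$, put $X_0=Av(P)$, and let $X_{j+1}$ be the set of all transports of trees in $X_j\Sigma$. By induction, each $X_j$ is subtree-closed and

$$S\subseteq X_j\subseteq X_j\Sigma\subseteq X_{j+1}.$$

**Lemma 6.** *Each tree of $X_j$ lies in $Av(P')$ for some program $P'$ that extends $P$ by at most $\tau_j$ trees. Each tree of $X_j\Sigma$ ends a program that extends $P$ by at most $\tau_{j+1}$ trees.*

*Proof.* The first claim is trivial for $j=0$. Assume it for $j$, and let $x=f(y_1,\dots,y_m)$ with all $y_i\in X_j$. Append to $P$ the extensions for $y_1,\dots,y_m$, one after another, and then $x$. The result is a program, because $Av$ only grows, and at most $r\tau_j+1=\tau_{j+1}$ trees were added. All transports of $x$ are now available. This proves the second claim for $j$ and the first for $j+1$. □

Call a tree *good* if it is live and all its subtrees, including itself, are faithful. A good tree is *supported by $P$* if each of its proper subtrees $t'$ with $h(t')$ critical satisfies $\delta(t')\in\delta(X_0)$. Both properties pass to subtrees.

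**Lemma 7.** *Suppose that all trees of $X_j$ are faithful, and let $t$ be a good tree supported by $P$. If $\delta(t)\notin\delta(X_j)$, then $|\delta(X_j)\cap B_{h(t)}|\ge j+1$.*

*Proof.* Put $s=h(t)$. For $j=0$, the intersection contains $\delta(s)$. Assume the lemma for $j$. Suppose that all trees of $X_{j+1}$ are faithful and that $\delta(t)\notin\delta(X_{j+1})$.

Starting at $t$, move to a direct subtree whose state is outside $\delta(X_j)$ for as long as this is possible. This gives trees $t=t_0,t_1,\dots,t_b=u$, all with states outside $\delta(X_j)$. The direct subtrees of $u$ have states in $\delta(X_j)$, so $\delta(u)\in\delta(X_j\Sigma)$.

Put $s'=h(u)$. The induction hypothesis, applied to $u$, gives $j+1$ states in $\delta(X_j)\cap B_{s'}$. The state $\delta(u)$ is a further member of $B_{s'}$. Hence $X_j\Sigma$ contains $j+2$ trees with pairwise distinct states in $B_{s'}$. They are faithful, so they all have $h$-value $s'$.

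The proper subtrees $t_1,\dots,t_b$ have states outside $\delta(X_0)$. Since $t$ is supported, none of $h(t_1),\dots,h(t_b)$ is critical. Replacing the side trees along this branch by their $h$-values, we see that $h(t_b),\dots,h(t_0)$ is a walk in $G_Z$. Thus $p_Z(s',s)$ is defined.

Apply the steps of $p_Z(s',s)$, one at a time, to the $j+2$ trees. After each step, the resulting trees are transports of the original ones. They therefore lie in $X_{j+1}$ and are faithful. Their states lie in the block of the current vertex and, in particular, are live. Every step starts at a vertex that is not critical, so the states remain distinct. At the end we have $j+2$ states in $\delta(X_{j+1})\cap B_s$. □

**Lemma 8.** *If all test trees are faithful, then there is a $Z$-program $P$ that supports every good tree and satisfies $X_\kappa\Sigma\subseteq Test$.*

*Proof.* Define

$$R(P)=\sum_{s\text{ critical}}\big(|\delta(Av(P))\cap B_s|-1\big).$$

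Each summand is nonnegative, and $R(P)\le\kappa$ by (4). Call $P$ *short* if its length is at most $\tau_1+\dots+\tau_{R(P)}$. The empty program is short. Choose a short $P$ for which $i=R(P)$ is largest.

The length of $P$ is at most $L-\tau_{\kappa+1}$. By Lemma 6, $X_\kappa\Sigma\subseteq Test$, so all trees of $X_0,\dots,X_\kappa$ are faithful.

Suppose that some good tree is not supported. Then there is a good tree $t$ such that $s=h(t)$ is critical and $\delta(t)\notin\delta(X_0)$. Choose a smallest such $t$. This tree is supported.

Put $j=|\delta(X_0)\cap B_s|$. Then $j\le i+1$, and also $j\le|B_s|-1\le\kappa$. By Lemma 7, either $\delta(t)\in\delta(X_j)$ or $|\delta(X_j)\cap B_s|\ge j+1$. In both cases, some tree of $X_j$ has its state in $B_s\setminus\delta(X_0)$.

By Lemma 6, this tree becomes available after extending $P$ by at most $\tau_j\le\tau_{i+1}$ trees. The extended program $P'$ has $R(P')\ge i+1$ and is short. This contradicts the choice of $P$. □

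*Proof of Theorem 5.* Take $P$ from Lemma 8. Blocks have at most $\kappa+1$ states, so Lemma 7 with $j=\kappa$ shows that every good tree has its state in $\delta(X_\kappa)$.

Suppose that a witness exists, and let $w=f(w_1,\dots,w_m)$ be a smallest one. If some $w_i$ were dead, then $h(w_i)$ would be dead, and so would both $w$ and $h(w)$. All dead trees have the same row, so this is impossible. Hence all $w_i$ are good.

Choose $y_i\in X_\kappa$ with $\delta(y_i)=\delta(w_i)$. The trees $y_i$ and $w_i$ are faithful and have equal rows, so $h(y_i)=h(w_i)$. Thus $x=f(y_1,\dots,y_m)$ satisfies $\delta(x)=\delta(w)$ and $h(x)=h(w)$. It is therefore a witness in $X_\kappa\Sigma\subseteq Test$, a contradiction. □

### 3.4. The Learner

The Learner receives $\kappa$. It does not need to know $n$, $d$ or the order.

**Algorithm 1.** The Learner $LM_\kappa$

```
 1: S := {a} for some constant a;  all E_c := ∅;  W := ∅
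 2: loop
 3:    close the table and construct H and Test
 4:    W := W ∪ Test
 5:    if W contains a witness then
 6:       refine the table as in Lemma 4
 7:    else if EQs are not available then
 8:       return H
 9:    else
10:       ask an EQ on H
11:       if the answer is "yes" then return H
12:       else add all subtrees of the counterexample to W
13: end loop
```

Answers are stored, so no CQ is repeated.

**Theorem 9.** *Fix $\Sigma$ and $\kappa$. Without EQs, $LM_\kappa$ returns the minimal recognizer of every $T\in\mathcal{I}nj_\kappa$. It runs in time polynomial in $n$ and asks*

$$O\big((d+1)\,n^{rL+\kappa}\big)\subseteq O\big(n^{rL+\kappa+1}\big)$$

*correction queries.*

*Proof.* Every iteration except the last makes a refinement, so there are at most $d+1$ iterations. In the last one, all test trees are faithful. By Theorem 5 and Lemma 3, the output is isomorphic to $A_T$.

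By Lemma 1, at most $\kappa+1$ equivalence classes have any given correction. Lemma 4 then gives $|E_c|\le\kappa$. So the row of a tree costs at most $\kappa+1$ CQs over the whole run. Rows are needed only for the trees of the final set $W$ and for at most $r$ further trees per refinement. The query bound now follows from (3).

The graphs $G_Z$ and the programs can be enumerated in polynomial time. Test trees have $O(n)$ nodes, and each new context in a set $E_c$ has $O(n)$ more nodes than an earlier one or $\xi$. Thus all objects have polynomial size, and the running time is polynomial. □

Some promise on the target is necessary. The languages $T_\Sigma$ and $T_\Sigma\setminus\{t\}$ give different corrections only on $t$, so no finite set of CQs identifies $T_\Sigma$ among all regular tree languages. With EQs, the promise can be dropped.

**Theorem 10.** *Fix $\Sigma$ and $\kappa$. With EQs, $LM_\kappa$ returns the minimal recognizer of every regular tree language, in time polynomial in $n$ and the size of the largest counterexample. It receives at most $\lfloor d/L\rfloor$ counterexamples, and none if $mg(T)\le\kappa$.*

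*Proof.* By Lemma 3, each counterexample is followed by a refinement. So there are at most $2d+1$ iterations, and the time bound follows as above. The last assertion follows from Theorem 5. By (2), it remains to show that $\nu$ grows by at least $L$ between two consecutive EQs.

Let $S$, $row$, $h$ and $Test$ refer to the first EQ, and let $row'$ and $h'$ refer to the second. Let $w=f(w_1,\dots,w_m)$ be a smallest subtree of the counterexample that is a witness for the first table. All trees of $Test$ and all subtrees of $w$ lie in $W$, so they are faithful for the second table. For any two of them,

$$h'(x)=h'(y)\iff row'(x)=row'(y)\implies row(x)=row(y). \tag{5}$$

We process the proper subtrees $v$ of $w$ in order of size. While doing so, we build an $\emptyset$-program $P$ and substitutes $y(v)\in S\cup P$ with $h'(y(v))=h'(v)$. For $v=g(v_1,\dots,v_l)$, form $x=g(y(v_1),\dots,y(v_l))$. If a member of $S\cup P$ has the same $h'$-value as $x$, take it as $y(v)$. Otherwise append $x$ to $P$ and put $y(v)=x$. We stop as soon as $P$ has length $L$.

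Suppose that the process ends with $P$ shorter than $L$. Then $x=f(y(w_1),\dots,y(w_m))$ lies in $Test$, and $h'(x)=h'(w)$. By (5), $row(x)=row(w)$ and $row(y(w_i))=row(w_i)$ for all $i$. The trees $y(w_i)$ and $w_i$ are faithful for the first table, so $h(x)=h(w)$. Thus $x$ was a witness in $Test$, and the first EQ would not have been asked.

Hence $P$ reaches length $L$. By (5), the trees of $S\cup P$ have $|S|+L$ distinct new rows. They are faithful for the first table, so they have only $|S|$ distinct old rows. The new rows refine the old ones, and so $\nu$ has grown by at least $L$. □

Choosing $\kappa$ with $L\ge1/\varepsilon$ gives at most $\varepsilon d$ counterexamples.

**Remark 1.** Theorem 9 can be combined with a distinguishing function in the sense of Fernau [9]. Let $\beta(t)$ be the state of a fixed recognizer known to the Learner. In the definitions of rows and fibres, replace $Cor(t)$ by $(Cor(t),\beta(t))$ for live $t$. In Definition 1, count all fibres of final states as merging, and admit only recognizers whose live states determine $\beta$.

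The first step of a correction still maps a fibre into a fibre. The proof of Theorem 9 therefore applies with $A_T$ replaced by its product with the fixed recognizer, dead states being identified. The output is minimized at the end.

Degree zero now includes every regular language in which two trees with the same $\beta$-value and a common accepting context are equivalent. When $\beta$ records the last $k$ letters of a string, or the whole string if it is shorter, this condition characterizes the $k$-reversible languages [1].

### 3.5. Running Example

Take the language of Example 1 and $\kappa=1$. After the first closure, $S$ consists of the trees $a\cdot g^i$, $0\le i\le N$, and one dead tree. We have $h(b)=a$, so $H$ wrongly rejects $b\cdot g^N\cdot f$. The EQ-free algorithm of [15] would stop here, and the error is $N+1$ steps away from $b$.

For $Z=\{\xi\}$, the tree $b\cdot g^N$ is a transport of $b$. Thus $(b,\ b\cdot g^N\cdot f)$ is a program of length two that ends in a witness. The refinements add $g^i\cdot f$ to $E_{g^i}$ for $i=0,\dots,N$. Then $b$ has a new row, the closure adds all trees $b\cdot g^i$ with $i\le N$, and $H$ is correct.

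## 4. A Lower Bound

The exponent in Theorem 9 grows exponentially in $\kappa$ when $r\ge2$, and quadratically when $r=1$. Both rates are necessary. Recall that

$$\lambda=r+r^2+\dots+r^{\kappa+1}\quad(r\ge2),\qquad \lambda=1+\kappa(\kappa+1)/2\quad(r=1).$$

**Theorem 11.** *For all $r\ge1$ and $\kappa\ge0$, there are an alphabet of maximum rank $r$ and a constant $C$ such that the following holds for every Knuth-Bendix order and every $N\ge1$. Any algorithm that identifies from CQs all languages of $\mathcal{I}nj_\kappa$ with at most $CN$ states asks at least $N^\lambda/3$ CQs in the worst case. This also holds for randomized algorithms with success probability $2/3$.*

We first describe the hard languages. Let $D_i$ be the complete $r$-ary tree of height $i$.

- For $r\ge2$, we use the single tree $D_{\kappa+1}$.
- For $r=1$, we use the disjoint paths $D_1,\dots,D_{\kappa+1}$. For $i\ge2$, the leaf of $D_i$ is called a *gate*, and its *key* is $i-1$.

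Let $\rho$ be the root of $D_{\kappa+1}$. A *secret* $\sigma$ assigns a number in $\{1,\dots,N\}$ to each node that is neither a root nor a gate. There are $\lambda$ such nodes, and hence $N^\lambda$ secrets.

The alphabet has unary symbols $\mathit{next}$, $\mathit{exit}$ and $\mathit{down}$. It also has a symbol $f_v$ for each node $v$ that is not a gate, of rank 0 if $v$ is a leaf and of rank $r$ otherwise.

Apart from a sink, each state of the recognizer $A_\sigma$ consists of a *place* and a *value*.

- The *inner places* are $\top$ and the pairs $(v,a)$, where $1\le a\le N$ and $v$ is neither a gate nor $\rho$. The values at $(v,a)$ range from 0 to the height of $v$, which is at most $\kappa$. The only value at $\top$ is 0. We number the inner places $1,\dots,M$ so that the numbers increase with $a$, the places of a child precede those of its parent, and $\top$ is last.
- The *outer places* are $o_0,\dots,o_M$, each with the values $0,\dots,\kappa$. The states at $o_0$ are final.

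The transitions are as follows. All others lead to the sink, and unreachable states are discarded.

1. A constant $f_v$ leads to $(v,1)$ with value 0.
2. The three symbols $\mathit{next}$, $\mathit{exit}$ and $\mathit{down}$ preserve the value. The first leads from $(v,a)$ to $(v,a+1)$ for $a<N$. The second leads from inner place number $\ell$ to $o_\ell$. The third leads from $o_\ell$ to $o_{\ell-1}$ for $\ell\ge1$.
3. Let $v$ have height $j\ge1$ and children $v_1,\dots,v_r$. The $i$-th argument of $f_v$ must be at a place $(v_i,a_i)$, or at $o_0$ if $v_i$ is a gate. Let $x_i$ be its value. The application is *successful* if $a_i=\sigma(v_i)$ and $x_i=j-1$ for all $i$; for a gate, the condition is instead that $x_i$ equals the key.
   - For $v\ne\rho$, the result is at $(v,1)$. Its value is $j$ after a successful application, and $(x_1+\dots+x_r)\bmod j$ otherwise.
   - For $v=\rho$, the result is at $\top$ after a successful application, and is the sink otherwise.

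Let $T_\sigma$ be the language of $A_\sigma$, and let $T_*$ be the language obtained by sending every application of $f_\rho$ to the sink. For a tree without $f_\rho$, neither its place nor whether it reaches the sink depends on $\sigma$. Hence $T_*$ does not depend on $\sigma$. All these recognizers have at most $CN$ states, where $C$ depends only on $r$ and $\kappa$.

**Lemma 12.** *The languages $T_*$ and $T_\sigma$ belong to $\mathcal{I}nj_\kappa$, and they give the same correction to every tree without $f_\rho$.*

*Proof.* The argument applies to each of the recognizers. Every accepting context of a state at $o_\ell$ begins with $\mathit{down}^\ell$, which is itself accepting. So this is its correction.

For a state at inner place number $\ell$, the context $\mathit{exit}\cdot \mathit{down}^\ell$ is accepting. Transitions between inner places increase the number. Hence every accepting context has the form $p\cdot \mathit{exit}\cdot \mathit{down}^{\ell'}\cdot p'$ with $\ell'\ge\ell$. By (O1) and (O2), the correction is $\mathit{exit}\cdot \mathit{down}^\ell$. This proves the second assertion and shows that the fibres are exactly the reachable places.

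It remains to see that only $o_0$ is merging. The symbols in rule 2 preserve values. In rule 3, fix all arguments but one, and fix the inner place of the remaining argument. Its possible values $0,\dots,j-1$ give distinct sums modulo $j$, and at most one of them gives the new value $j$ instead. For $v=\rho$, at most one of them gives a live state. Finally, $o_0$ has at most $\kappa+1$ states. □

**Lemma 13.** *We have $T_\sigma\ne T_*$ for every $\sigma$. A tree containing $f_\rho$ is live in $T_\sigma$ for at most one $\sigma$.*

*Proof.* The place $\top$ is reached by making all applications successful. For $r=1$, one traverses $D_1,\dots,D_{\kappa+1}$ in this order, passing through $o_0$ between them. So $T_\sigma$ has a member containing $f_\rho$, and $T_\sigma\neq T_*$.

Given a tree containing $f_\rho$, fix a subtree $t$ in which $f_\rho$ occurs at the root and nowhere else. If the given tree is live in $T_\sigma$, then $t$ reaches $\top$ in $A_\sigma$. We show that this determines $\sigma$.

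*Case I: $r\ge2$.* The place $(v,a)$ is reached only by trees of the form $f_v(\dots)\cdot \mathit{next}^{a-1}$. If $v$ is not a leaf, the value equals the height of $v$ only when this application is successful. By downward induction, all applications in $t$ are successful. So $t$ is a copy of $D_{\kappa+1}$ with exactly $\sigma(v)-1$ symbols $\mathit{next}$ directly above each node $v\ne\rho$.

*Case II: $r=1$.* Read from its leaf, $t$ splits into *visits* to the paths $D_i$, separated by passages through $o_0$. This splitting does not depend on $\sigma$. The first visit is to $D_1$, the last is to $D_{\kappa+1}$, and every visit after the first enters through a gate.

If the application at a gate is unsuccessful, the value becomes 0. It then stays 0, since every later successful application would need a positive value. As $t$ reaches $\top$, all applications at gates are successful.

A visit to $D_i$, $i\le\kappa$, ends with a value at most $i$. The value is $i$ only if the visit reaches the root of $D_i$ and all its applications are successful. Hence the index of the path grows by at most one from each visit to the next. It follows that the first visit to $D_{i+1}$ is directly preceded by a complete, successful visit to $D_i$. That visit spells out $\sigma$ on $D_i$. The last visit spells out $\sigma$ on $D_{\kappa+1}$. □

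*Proof of Theorem 11.* Suppose that the algorithm asks at most $q$ CQs on the target $T_*$. Trees containing $f_\rho$ are dead in $T_*$. By Lemmas 12 and 13, each query therefore distinguishes $T_*$ from at most one $T_\sigma$.

By averaging, there is a $\sigma$ that the run on $T_*$ distinguishes with probability at most $q/N^\lambda$. On the target $T_\sigma$, the algorithm then outputs a recognizer for $T_*$ with probability at least $2/3-q/N^\lambda$. This probability is at most $1/3$, so $q\ge N^\lambda/3$. □

We now compare the two exponents. The exponent of Theorem 9 is

$$U=rL+\kappa+1=\tau_2+\dots+\tau_{\kappa+2}.$$

For $r\ge2$, we have $\lambda=\tau_{\kappa+2}-1$. Since $\tau_2\ge3$ and $\tau_{j+1}\ge2\tau_j+1$, induction gives $U\le2\tau_{\kappa+2}-3<2\lambda$. For $r=1$, we have $U=\lambda+2\kappa+1$, so $U/\lambda\to1$ as $\kappa\to\infty$.

## 5. Concluding Remarks

The injective languages form the lowest level of a hierarchy $\mathcal{I}nj_0\subseteq\mathcal{I}nj_1\subseteq\cdots$ that exhausts the regular tree languages. Every level is learnable in polynomial time from corrections alone. In the worst case over alphabets of maximum rank $r$, the best exponent of $n$ in the number of queries is $\Theta(r^{\kappa+1})$ for $r\ge2$, and $(1+o(1))\kappa^2/2$ for $r=1$.

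The exponential dependence on the rank, noted as a drawback in [15], cannot be removed without EQs. This holds even if transitions into the sink are not counted in the size, as in [8]. For $\kappa=0$, the recognizers of Section 4 have only $O(rN)$ other transitions, yet they require $N^r/3$ CQs.

We have not determined the exact exponent for $\kappa\ge1$. It is also open how fast the merging degree of a given regular tree language can be computed.
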